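# The Computational Cost of the Median of Means in Bellman Backups

Claude

*Autonomous unpublished manuscript*

## Abstract

Putting the median of means inside the Bellman operator makes value estimates robust to heavy tails. We ask what it does to the cost of solving the Bellman equation, and find that the answer changes at the level of the statistical noise. We give an algorithm that approximates the fixed point to five times the noise level, with an operation count independent of the discount factor and the rewards. Reaching one hundredth of the noise level is as hard as solving parity games, even on independent samples. Exact solution is equivalent to solving simple stochastic games. The last hardness result extends to every nonlinear member of a broad class of estimators.

## 1 Introduction

Median-PAC, the exploration algorithm of Pazis, Parr, and How [1], replaces the average in each Bellman backup by a median of averages. The resulting operator is still a contraction, and its statistical error is governed by a variance instead of a range. Pananjady and Wainwright [2] later used a median-of-means operator for policy evaluation.

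Both papers find the fixed point by value iteration, which takes on the order of $1/(1-\gamma)$ sweeps. That is exponential in the number of bits of the discount factor $\gamma$. With ordinary averages this dependence is avoidable, because the samples define an MDP, and an MDP is a linear program. The median is neither convex nor concave, so that formulation is lost. Does robustness make planning harder?

This paper gives a three-part answer.

- The statistical accuracy of the fixed point can be reached with polynomially many arithmetic operations, independently of the discount factor and the size of the rewards. To our knowledge, all earlier methods with this accuracy under a variance assumption alone need time at least linear in $1/(1-\gamma)$.
- Approximating the fixed point more closely, by a constant factor, is as hard as solving parity games. This holds for independent samples from an MDP with a single action.
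- Changing the estimator does not make the equation easy. In a natural class of monotone, affine-equivariant estimators, the weighted averages give linear programs, and every other member can simulate simple stochastic games.

The hardness results are reductions. We know of no published polynomial-time algorithm for either kind of game.

## 2 Background, notation, and definitions

Consider an MDP with $S$ states, $A$ actions, discount factor $\gamma\in(0,1)$, and **horizon** $H=1/(1-\gamma)$. Each state-action $(s,a)$ has a joint distribution of reward and next state $(r,s')$. Rewards have finite variance and may be unbounded. We write $V^*$ and $Q^*$ for the optimal value functions, $\pi^*$ for an optimal deterministic policy, and $\|\cdot\|$ for the maximum norm. A **data set** contains $k$ samples $(r_i,s_i')$ for every state-action.

**Definition 2.1.** *A **backup rule** is a function $T:\mathbb R^k\to\mathbb R$ that is nondecreasing in each argument and satisfies $T(\lambda x+c\mathbf 1)=\lambda T(x)+c$ for all real $\lambda$ and $c$. Its operator on a data set is*

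$$FV(s)=\max_a\,T\big(r_1+\gamma V(s_1'),\dots,r_k+\gamma V(s_k')\big),$$

*where the samples are those of $(s,a)$.*

A backup rule lies between its smallest and largest arguments and satisfies $|T(x)-T(y)|\le\|x-y\|$. Hence $F$ is a monotone $\gamma$-contraction. We denote its **fixed point** by $V_T$.

The **median of means** divides $k=mk_m$ numbers into $k_m$ **blocks** of size $m$ and returns the median of the block averages. For even $k_m$, it averages the middle two. Median-PAC also adds a bonus and caps values at $Q_{\max}$. When every state-action has $k$ samples and the cap is large, this only shifts the fixed point by a known constant.

**Definition 2.2.** *A **simple stochastic game** has $N$ vertices. Two are sinks, with payoffs $0$ and $1$. Every other vertex has two successors and is a max, min, or average vertex. Max and min vertices belong to the two players, and at an average vertex a fair coin picks the successor. The game is **stopping** if every pair of strategies reaches a sink with probability one.*

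We use the following results of Condon [3]. In a stopping game, both players have optimal positional strategies. The **value** $\operatorname{val}$ is the unique vector that equals the payoff at each sink and the maximum, minimum, or average of its successors elsewhere. Its entries are rationals with denominators at most $4^N$, so accuracy $2^{-4N-2}$ determines them. General games reduce to stopping games in polynomial time.

In a **parity game**, two players move a token on a graph whose vertices have integer priorities. The maximizer wins if the smallest priority seen infinitely often is even. The winner always has a positional winning strategy [4].

In statements about polynomial time, rewards, discount factors, and accuracies are rationals written in binary.

## 3 The median as a player

A small example shows where the difficulty comes from. For $a,b\in[0,1]$,

$$\operatorname{median}\{a,b,1\}=\max\{a,b\},\qquad \operatorname{median}\{a,b,0\}=\min\{a,b\}.$$

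Turn the vertices of a game into states with one action, and use three blocks of two samples. The sinks become absorbing states of values $0$ and $1$, and all other rewards are zero. A max vertex with successors $a,b$ gets the blocks $(a,a),(b,b),(1,1)$. A min vertex gets $(a,a),(b,b),(0,0)$. An average vertex gets three copies of $(a,b)$. The fixed point then satisfies the equations of the game to within $1-\gamma$.

**Proposition 3.1.** *For the median of means with any fixed $m\ge2$ and $k_m\ge3$, computing $V_T$ is polynomial-time equivalent to solving simple stochastic games.*

*Proof.* Hardness is a case of Theorem 5.6 below. For the converse, apply an increasing affine map to put the rewards in $[0,1-\gamma]$. Then $r+\gamma V(s')$ is the value of a lottery that moves to sink $1$ with probability $r$, to $s'$ with probability $\gamma$, and to sink $0$ otherwise. Block averages are also lotteries, and rational lotteries can be built from polynomially many average vertices [5]. A sorting network of max and min vertices selects the middle block averages, and further max vertices choose the action. The game is stopping because $\gamma<1$. □

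The example uses handpicked samples, asks for far more accuracy than the data warrant, and relies on an identity special to the median. The rest of the paper examines which of these features matter.

## 4 Extrapolated value iteration

Let $M$ be the operator that uses the largest sample:

$$MV(s)=\max_a\max_i\,\{r_i+\gamma V(s_i')\}.$$

This is the Bellman operator of a deterministic MDP in which each sample is an action.

---

**Algorithm 1** Extrapolated value iteration

---

1. Inputs: a data set, discount factor $\gamma$, backup rule $T$, and number of sweeps $t\ge1$.
2. Compute the fixed point $V_0$ of $M$.
3. Set $W=(F^tV_0-\gamma^tV_0)/(1-\gamma^t)$.
4. Set $W'(s)=\max_{0\le j<S}M^jW(s)$ for every $s$.
5. **Return** $\hat V=F^tW'$.

---

The algorithm needs no bound on variances, rewards, or values. Its parameter $t$ trades computation for accuracy.

Value iteration is slow when the error is constant on a region that the samples never leave, since such an error decays like $\gamma^t$. Line 3 cancels errors of this form. The starting point in line 2 is statistically poor, but its error is nearly constant on each recurrent class of the optimal policy's samples. The algorithm does not need to identify these classes. Outside them, extrapolation may fall far below $V^*$, but we will show that it cannot rise far above it. Line 4 can therefore carry the accurate values to the remaining states.

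## 5 Analysis

**Definition 5.1.** *Let $\sigma^2=\max_{s,a}\operatorname{Var}[\,r+\gamma V^*(s')\mid s,a\,]$. For blocks of size $m$, the **noise level** is*

$$\nu=\frac{\sigma}{(1-\gamma)\sqrt m}.$$

Here $\sigma^2$ is the variance of the Bellman operator from [1], taken only at $V^*$. The usual median-of-means argument gives $\|V_T-V^*\|\le2\nu$ with high probability.

**Lemma 5.2.** *With the median of means, Algorithm 1 uses $O(SAk(S+t))$ arithmetic operations.*

*Proof.* A deterministic discounted MDP with $S$ states and $E$ actions in total can be solved in $O(SE)$ operations [6], and here $E=SAk$. Each application of $F$ or $M$ costs $O(SAk)$. □

The iterates have bit length polynomial in $t$ and the input length. The next lemma is deterministic, so it holds however the samples were collected.

**Lemma 5.3.** *For the samples of $(s,a)$, let $\xi_i(s,a)=r_i+\gamma V^*(s_i')-Q^*(s,a)$. Put*

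$$\epsilon=\max_{s,a}|T(\xi(s,a))|,\qquad R=\max_{s,a,i}|\xi_i(s,a)|.$$

*For every backup rule, $\|V_T-V^*\|\le H\epsilon$ and*

$$\|\hat V-V^*\|\le H\Big(\epsilon+\frac{3SR}{t}\Big).$$

*Proof.* See the appendix. □

The first term is the statistical error, with the same coefficient as for the exact fixed point. The second is the error from stopping early. Large outliers affect it, but more sweeps remove it, and the number of sweeps required does not involve $H$.

**Theorem 5.4.** *Let $T$ be the median of means, let the samples be drawn independently from the MDP, and let $0<\delta\le1/2$.*

*(a) If $k_m\ge\frac{50}{9}\ln\frac{4SA}{\delta}$ and $t=\lceil3S\sqrt{2SAkm/\delta}\,\rceil$, then with probability at least $1-\delta$,*

$$\|\hat V-V^*\|\le3\nu\qquad\text{and}\qquad\|\hat V-V_T\|\le5\nu.$$

*(b) There is an absolute constant $C$ with the following property. Given a stopping game with $N$ vertices, $m\ge2$, and $\eta\in(0,1/2]$, one can construct a one-action MDP in time polynomial in $N$, $m$, and the length of $\eta$. Its states are the vertices of the game and two more, and $\nu\le20H$. If $k_m\ge C\ln(N/\delta)$, then with probability at least $1-\delta$,*

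$$|V_T(v)/H-\operatorname{val}(v)|\le\eta\quad\text{for every vertex }v.$$

*Consequently, fix any $m\ge2$. If a polynomial-time algorithm approximates $V_T$ to within $\nu/100$ with probability $3/4$, for every one-action MDP and every $k_m$, then parity games can be solved in randomized polynomial time.*

*Proof.* We outline the argument, which is given in full in the appendix. Part (a) follows from Lemma 5.3 by bounding $\epsilon$ and $R$.

In part (b), every reward has mean zero. Skewed rewards bias the median at four absorbing states, which creates artificial values on the scale of the noise level. At a max vertex, slightly fewer than half of the blocks contain a transition to the highest of these states. The median then points upward whenever either successor is higher than the vertex, so the vertex computes a maximum. Self-loops make the construction work for every block size. □

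The tolerance that Median-PAC uses for its Bellman residual is of order $\sigma/\sqrt m$. Since a residual of $\epsilon_a$ implies a distance of at most $H\epsilon_a$ from the fixed point, part (b) is also an obstacle to meeting any tolerance below $\sigma/(100\sqrt m)$.

The theorem locates the change in difficulty only up to a constant factor. Part (a) concerns values, and we claim no guarantee for the greedy policy or for the cost of exploration.

### 5.1 Using Algorithm 1 when $\delta$ is very small

The number of sweeps in Theorem 5.4 grows polynomially in $1/\delta$. A second median removes this dependence.

**Corollary 5.5.** *For an absolute constant $C$, any $\delta\le1/2$, and $k\ge C\ln(SA/\delta)$ independent samples per state-action, $O(S^3A^2k^2)$ arithmetic operations suffice to find $\hat V$ such that, with probability at least $1-\delta$,*

$$\|\hat V-V^*\|\le\frac{C\sigma}{1-\gamma}\sqrt{\frac{\ln(SA/\delta)}{k}}.$$

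*Proof.* Divide the data into $n=\lceil2\ln(1/\delta)/\ln(4SA)\rceil$ parts. Apply Theorem 5.4(a) to each with failure probability $\delta'=1/(16SA)$, and take the median of the outputs at each state. At least half of the runs fail with probability at most $2^n(\delta')^{n/2}\le\delta$. There are $O(\ln(SA/\delta))$ blocks in total, which gives the error bound. Each run has $t=O(S^2Ak)$, so Lemma 5.2 gives the operation count. □

### 5.2 Beyond the median of means

One might hope that a gentler estimator, such as a slightly trimmed mean, would give an easier equation. Call a backup rule **regular** if it satisfies two conditions:

- It is semialgebraic over $\mathbb Q$. That is, its graph is a finite Boolean combination of polynomial inequalities with rational coefficients.
- It takes a value strictly between $0$ and $1$ on some vector of zeros and ones.

The median of means with $m\ge2$ is regular. For $k_m\ge3$ it is nonlinear, because it vanishes on every coordinate vector. Trimmed and Winsorized means that retain at least two order statistics are also regular.

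**Theorem 5.6.** *Fix a regular backup rule $T$. If $T$ is linear, then $V_T$ is the optimal value function of an MDP and solves a linear program. Otherwise, given a stopping game with $N$ vertices and an integer $L\ge1$, one can construct in time polynomial in $N+L$ a one-action data set and a discount factor such that*

$$|V_T(v)-\operatorname{val}(v)|\le2^{-L}\quad\text{for every vertex }v.$$

*Proof.* A linear backup rule is a weighted average, which proves the first statement. The second is proved in the appendix. We extract from $T$ a small deviation from averaging that has a fixed sign, repeat it at polynomially many scales, and amplify it with a biased random walk. □

Among regular rules that treat their arguments symmetrically, the sample average is thus the only one that avoids this reduction.

## 6 Related Work

The closest works are [1] and [2], which prove contraction and use value iteration. Robust estimators also appear in online [7] and offline [8] learning with heavy-tailed rewards, and Cassel and Rosenberg [9] use a quantile of means for finite-horizon exploration. We are not aware of an earlier study of the complexity of these fixed points.

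Zurek and Chen [10] prove optimal sample complexity for planning with ordinary averages when rewards are bounded. Averages cannot give Corollary 5.5: under a variance assumption alone, their error can grow polynomially in $1/\delta$, even with one state.

Extrapolating value iteration is a classical idea; see Porteus and Totten [11]. What is added here is the starting point and the one-sided bound, which justify extrapolation for a nonlinear operator with no mixing or connectivity assumption. Anchored value iteration [12] reduces the residual at rate $1/t$ for $\gamma$ near one. Its bound is proportional to the initial distance from the fixed point, which can itself be of order $H$.

Monotone maps that commute with constants can be represented as operators of zero-sum games [13], and polytopic robust MDPs can be solved through stochastic games [14]. Theorem 5.6 goes in the other direction, simulating all simple stochastic games with one fixed estimator. Its proof uses von Neumann's procedure for making a fair coin [15], and its amplification step is a one-dimensional biased tug-of-war [16].

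Lemma 7.4 is the reduction of Chatterjee and Fijalkow [17], with constants chosen to leave a gap. The best bounds we know for the games themselves are quasipolynomial: Calude et al. [18] treat parity games, and a recent preprint [19] treats turn-based stochastic games.

## References

[1] J. Pazis, R. Parr, and J. P. How. Improving PAC exploration using the median of means. *NIPS*, 2016.

[2] A. Pananjady and M. J. Wainwright. Instance-dependent $\ell_\infty$-bounds for policy evaluation in tabular reinforcement learning. arXiv:1909.08749.

[3] A. Condon. The complexity of stochastic games. *Information and Computation*, 1992.

[4] E. A. Emerson and C. S. Jutla. Tree automata, mu-calculus and determinacy. *FOCS*, 1991.

[5] U. Zwick and M. Paterson. The complexity of mean payoff games on graphs. *Theoretical Computer Science*, 1996.

[6] O. Madani, M. Thorup, and U. Zwick. Discounted deterministic Markov decision processes and discounted all-pairs shortest paths. *ACM Transactions on Algorithms*, 2010.

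[7] V. Zhuang and Y. Sui. No-regret reinforcement learning with heavy-tailed rewards. arXiv:2102.12769.

[8] J. Zhu, R. Wan, Z. Qi, S. Luo, and C. Shi. Robust offline reinforcement learning with heavy-tailed rewards. arXiv:2310.18715.

[9] A. Cassel and A. Rosenberg. Quantile of means: A bonus-free ensemble method for minimax optimal reinforcement learning. arXiv:2606.20107.

[10] M. Zurek and Y. Chen. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566.

[11] E. L. Porteus and J. C. Totten. Accelerated computation of the expected discounted return in a Markov chain. *Operations Research*, 1978.

[12] J. Lee and E. K. Ryu. Accelerating value iteration with anchoring. *NeurIPS*, 2023.

[13] V. N. Kolokoltsov. On linear, additive, and homogeneous operators in idempotent analysis. *Advances in Soviet Mathematics* 13, 1992.

[14] K. Chatterjee, E. K. Goharshady, M. Karrabi, P. Novotný, and Đ. Žikelić. Solving long-run average reward robust MDPs via stochastic games. *IJCAI*, 2024.

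[15] J. von Neumann. Various techniques used in connection with random digits. *NBS Applied Mathematics Series* 12, 1951.

[16] Y. Peres, G. Pete, and S. Somersille. Biased tug-of-war, the biased infinity Laplacian, and comparison with exponential cones. *Calculus of Variations and PDE*, 2010.

[17] K. Chatterjee and N. Fijalkow. A reduction from parity games to simple stochastic games. *GandALF*, 2011.

[18] C. S. Calude, S. Jain, B. Khoussainov, W. Li, and F. Stephan. Deciding parity games in quasipolynomial time. *STOC*, 2017.

[19] OpenAI. Turn-based stochastic mean-payoff games in deterministic quasipolynomial time. Preprint, github.com/openai/math, 2026.

## 7 Appendix: Analysis

### 7.1 The algorithm

Write $\operatorname{gap}(s,a)=V^*(s)-Q^*(s,a)$. This is nonnegative and vanishes at $a=\pi^*(s)$. For every vector $U$,

$$F(V^*+U)(s)-V^*(s)=\max_a\Big\{T\big((\xi_i+\gamma U(s_i'))_{i\le k}\big)-\operatorname{gap}(s,a)\Big\}.\tag{1}$$

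The same identity holds for $M$, with a maximum in place of $T$. Taking $U=0$ gives $\|FV^*-V^*\|\le\epsilon$ and $\|MV^*-V^*\|\le R$.

Let $\Delta=V_0-V^*$ and $\kappa=2R/\gamma$. Contraction gives $\|\Delta\|\le HR$. Since $MV_0=V_0$, every sample of every $(s,a)$ satisfies $\Delta(s)\ge\xi_i+\gamma\Delta(s_i')-\operatorname{gap}(s,a)$. Using $(1-\gamma)\Delta(s)\le R$, we obtain

$$\gamma\big(\Delta(s_i')-\Delta(s)-\kappa\big)\le\operatorname{gap}(s,a).\tag{2}$$

**Lemma 7.1.** *At every state, $F^tV_0\le V^*+\gamma^t(\Delta+S\kappa)+(1-\gamma^t)H\epsilon$.*

*Proof.* Number the states so that $\Delta(1)\le\dots\le\Delta(S)$. Define $\phi$ by

$$\phi(S)=\Delta(S),\qquad \phi(j+1)-\phi(j)=\big(\Delta(j+1)-\Delta(j)-\kappa\big)_+.$$

Then $\Delta\le\phi\le\Delta+S\kappa$. For nonnegative $d_j$ we have $\sum_j(d_j-\kappa)_+\le(\sum_jd_j-\kappa)_+$. It follows that

$$\phi(s')-\phi(s)\le\big(\Delta(s')-\Delta(s)-\kappa\big)_+\quad\text{for all }s,s'.$$

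By (2) and the nonnegativity of the gaps, every sample satisfies

$$\gamma^{j+1}\phi(s_i')\le\gamma^{j+1}\phi(s)+\operatorname{gap}(s,a)\quad\text{for all }j\ge0.$$

Put $U_j=\gamma^j\phi+(1-\gamma^j)H\epsilon$. Substituting into (1) and using monotonicity,

$$F(V^*+U_j)-V^*\le\epsilon+\gamma^{j+1}\phi+\gamma(1-\gamma^j)H\epsilon=U_{j+1}.$$

Since $V_0\le V^*+U_0$, induction proves the lemma. □

Form a directed graph with an edge from $s$ to each sampled next state of $(s,\pi^*(s))$. A **closed class** is a strongly connected component with no outgoing edge.

**Lemma 7.2.** *On every closed class, $F^tV_0\ge V^*+\gamma^t(\Delta-S\kappa)-(1-\gamma^t)H\epsilon$.*

*Proof.* By (2), $\Delta$ increases by at most $\kappa$ along an edge. So its minimum $\Delta_{\min}$ over the class is at least $\Delta(s)-S\kappa$ for every $s$ in the class. Choose $a=\pi^*(s)$ in (1). All its samples remain in the class, so induction gives $F^jV_0\ge V^*+\gamma^j\Delta_{\min}-(1-\gamma^j)H\epsilon$ there. □

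**Proof of Lemma 5.3.** For every $V$,

$$\|FV-V^*\|\le\gamma\|V-V^*\|+\epsilon.\tag{3}$$

Taking $V=V_T$ proves the first claim.

Next, $W-V^*=(F^tV_0-V^*-\gamma^t\Delta)/(1-\gamma^t)$. Since $1-\gamma^t\ge t(1-\gamma)\gamma^{t-1}$, we have

$$\frac{\kappa\gamma^t}{1-\gamma^t}\le\frac{2RH}{t}\qquad\text{and}\qquad\gamma^t\le\frac Ht.$$

Let $E=H(\epsilon+2SR/t)$. Lemmas 7.1 and 7.2 give $W\le V^*+E$ everywhere and $W\ge V^*-E$ on closed classes.

Identity (1) for $M$ gives $M^jW\le V^*+E+jR$. From any state $s$, some path of length $j<S$ reaches a closed class. The gaps along it are zero, so $M^jW(s)\ge V^*(s)-E-jR$. Hence $\|W'-V^*\|\le E+SR$. Applying (3) $t$ times,

$$\|\hat V-V^*\|\le\gamma^t(E+SR)+(1-\gamma^t)H\epsilon\le H(\epsilon+3SR/t).\qquad\square$$

**Proof of Theorem 5.4(a).** The $\xi_i(s,a)$ have mean zero and variance at most $\sigma^2$. We bound $\epsilon$ as in [1]. By Cantelli's inequality, a block average exceeds $2\sigma/\sqrt m$ with probability at most $1/5$. By Hoeffding's inequality, at least half of the blocks do so with probability at most $e^{-9k_m/50}$. A union bound over both tails and all state-actions gives $\epsilon\le2\sigma/\sqrt m$, except with probability $\delta/2$.

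Chebyshev's inequality and a union bound give $R\le\sigma\sqrt{2SAk/\delta}$, except with probability $\delta/2$. The choice of $t$ then gives $3SR/t\le\sigma/\sqrt m$. Both claims follow from Lemma 5.3. □

### 7.2 Hardness on independent samples

**Lemma 7.3.** *Every stopping game has a function $\tau$ with values in $[0,2^{N+1}]$ that vanishes at the sinks and, at a vertex $v$ with successors $a,b$, satisfies*

$$\tau(v)\ge1+\begin{cases}\max\{\tau(a),\tau(b)\}&\text{at player vertices},\\ (\tau(a)+\tau(b))/2&\text{at average vertices}.\end{cases}$$

*Moreover, let $\zeta\ge0$, and let $h$ be nonpositive at the sinks. If $h(v)\le\max\{h(a),h(b)\}+\zeta$ at player vertices and $h(v)\le(h(a)+h(b))/2+\zeta$ at average vertices, then $h\le2^{N+1}\zeta$.*

*Proof.* Give the sinks rank zero. Assign ranks $1,2,\dots$ in turn, each time choosing a player vertex with both successors ranked or an average vertex with at least one successor ranked. This reaches every vertex, since otherwise the players could jointly stay among the unranked vertices forever. At rank $j$, set $\tau=2^{N+1}-2^{N+1-j}$. The inequalities follow by substitution, using $\tau\le2^{N+1}-2$.

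Let $\lambda$ be the maximum of $h/\tau$ over non-sinks, attained at $v$. If $\lambda>\zeta$, then $h\le\lambda\tau$ everywhere, and $h(v)\le\lambda(\tau(v)-1)+\zeta<h(v)$. This is impossible, so $h\le\zeta\tau$. □

**Lemma 7.4** (after [17])**.** *A parity game can be converted in polynomial time to a stopping game whose starting value is at least $0.81$ if the maximizer wins, and at most $0.19$ otherwise.*

*Proof.* We may assume $n$ vertices, two successors each, and priorities in $\{1,\dots,n+1\}$. Let $\theta$ be the largest power of $1/2$ with $n\theta\le1/10$. At each visit to a vertex of priority $p$, use a chain of average vertices to end the play with probability $\theta^p$. The payoff is $1$ for even $p$ and $0$ for odd $p$.

Positional strategies determine a path followed by a cycle. The play reaches the cycle with probability at least $1-n\theta$. Let $p$ be the smallest priority on the cycle. A lap ends the play at priority $p$ with probability at least $(1-n\theta)\theta^p$, and at another priority with probability at most $n\theta^{p+1}$. So $p$ decides the payoff with probability at least $(1-n\theta)^2\ge0.81$. Apply this to the parity winner's positional strategy and the opponent's optimal positional strategy in the stochastic game. □

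**Proof of Theorem 5.4(b).** Set $\theta=\eta2^{-N-1}$ and $1-\gamma=\theta/(10m)$.

*The MDP.* There are four absorbing states, with labels $\rho\in\{0,1,10,-10\}$. The first two are the sinks, and we call the other two **anchors**. At label $\rho$, the reward is $-(4m-1)\rho$ with probability $1/(4m)$ and $\rho$ otherwise. All other rewards are zero. Every reward has mean zero, so $V^*=0$ and $\sigma^2=100(4m-1)$. Thus $\nu\le20H$.

An average vertex takes an **exit** to each of its two successors with probability $1/m$, and otherwise stays in place. We distinguish these outcomes even if their destinations coincide. A max vertex moves to anchor $10$ with probability $z$, and otherwise behaves like an average vertex. A min vertex does the same with anchor $-10$. Put

$$p=(1-z)^m,\qquad q=(1-1/m)^m\in[1/4,1/e],\qquad q_0=(1-2/m)^m\le q^2.$$

Choose a rational $z$ by bisection so that $p(1-q_0)\in[0.51,0.52]$.

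*Typical blocks.* Let $(a,b)$ be either ordering of a vertex's successors, and let $N_a,N_b$ count the exits in one block. Each of the following events has probability at least $0.501$.

1. At an absorbing state, all rewards in the block equal $\rho$. This has probability at least $3/4$.

2. At a player vertex, the block contains an exit and no anchor. This has probability $p(1-q_0)$.

3. At a player vertex, either the block contains the anchor and $N_b\le4$, or it contains no anchor and $N_a>N_b=0$. Since $P(N_b\ge5)\le1/5!$ and $q-2q_0\ge q-2q^2\ge0.097$, the probability is at least
$$1-p-\tfrac1{120}+p(q-q_0)=1-p(1-q_0)+p(q-2q_0)-\tfrac1{120}>0.52.$$

4. At an average vertex, $N_a\ge\max\{N_b,1\}$. Let $P_j=P(N_a=N_b=j)$. By symmetry the probability is $\frac12+\frac12(\sum_{j\ge1}P_j-P_0)$. Here $P_1=(1-1/m)(1-2/m)^{m-2}\ge P_0$. For $m\ge4$ we also have $P_2\ge\frac{3}{128}e^{-2}>0.003$. For $m=2$ and $m=3$, $P_1-P_0$ equals $1/2$ and $5/27$.

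There are at most $3N+2$ events in all. By Hoeffding's inequality, with probability $1-\delta$ each holds in a strict majority of the blocks, provided $C$ is large enough. Assume this from now on.

*The fixed point.* Define $y^\pm=\operatorname{val}\pm\theta\tau$ on the game, and let both vectors equal the label at each anchor. On the game they lie in $[-1/2,3/2]$. By Lemma 7.3, $y^-(v)$ is at least $\theta$ below the appropriate maximum, minimum, or average of $y^-$ over its successors. Likewise $y^+(v)$ is at least $\theta$ above it.

For a block at a non-sink vertex $v$, put $\Sigma(y)=\sum_i(y(s_i')-y(v))$. We claim that a strict majority of blocks have $\Sigma(y^-)\ge\theta$, and a strict majority have $\Sigma(y^+)\le-\theta$.

At a max vertex, every exit contributes at most $-\theta$ to $\Sigma(y^+)$, so event 2 suffices. For $y^-$, let $a$ be the higher successor. Each exit to $a$ contributes at least $\theta$, each exit to $b$ at least $-2$, and the anchor at least $8.5$. So event 3 suffices. Min vertices are symmetric.

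At an average vertex,

$$\Sigma(y)=(N_a+N_b)\Big(\frac{y(a)+y(b)}2-y(v)\Big)+(N_a-N_b)\frac{y(a)-y(b)}2.$$

Use event 4, taking $a$ to be the higher successor for $y^-$ and the lower one for $y^+$. This proves the claim.

The median of the block averages of $y^-$ is therefore at least $y^-(v)+\theta/m$, and that of $y^+$ is at most $y^+(v)-\theta/m$. Multiplication by $\gamma$ changes either median by at most $10(1-\gamma)=\theta/m$. At the absorbing states, event 1 gives $F(Hy^\pm)=\rho+\gamma H\rho=H\rho$. Altogether,

$$F(Hy^-)\ge Hy^-,\qquad F(Hy^+)\le Hy^+.$$

Iterating $F$ gives $Hy^-\le V_T\le Hy^+$, which is the stated bound.

Finally, apply the construction to the game of Lemma 7.4 with $\eta=\delta=1/20$, and draw the samples. An estimate of $V_T$ with error $\nu/100\le H/5$ gives the game's value to within $1/4$. Comparing it with $1/2$ identifies the winner with probability at least $0.7$. □

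### 7.3 Hardness for every nonlinear regular rule

Fix a nonlinear regular rule $T$. Constants in this subsection may depend on $T$.

A **node** is an equation $y=T(r_1+y_1,\dots,r_k+y_k)$, in which the $r_i$ are constants and the $y_i$ are nodes or inputs. A **gadget** is a set of nodes with two inputs $a,b$ and a designated output. An **$\eta$-solution** satisfies every node equation to within $\eta$. We write $[a,b]$ for the interval between $a$ and $b$, in either order.

**Lemma 7.5.** *There is a three-node gadget such that, in every $\eta$-solution, the output is within $O(\eta)$ of $(a+b)/2$ and all nodes are within $O(\eta)$ of $[a,b]$.*

*Proof.* Let $T$ equal $w\in(0,1)$ on some zero-one vector. By Definition 2.1, a single node can compute $wa+(1-w)b$. Use the nodes

$$y=wy'+(1-w)y'',\qquad y'=wy+(1-w)a,\qquad y''=wb+(1-w)y.$$

Substitution gives $|y-(a+b)/2|\le\eta/(w(1-w))$. The bounds for $y'$ and $y''$ follow. □

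**Lemma 7.6.** *For each power of two $J$ and each sign, there is a gadget of $O(J)$ nodes for*

$$f_\pm(a,b)=\frac{a+b}2\pm\frac{\Phi(a-b)}2,$$

*where, for some $\beta=\Theta(1/J)$ in $(0,1/2)$,*

$$0\le\Phi(u)\le|u|/2\ \text{ for all }u,\qquad \Phi(u)\ge\beta|u|-2^{-J}\ \text{ for }|u|\le2.\tag{4}$$

*In every $\eta$-solution, the output has error $O(J\eta)$ and all nodes are within $O(1+J\eta)$ of $[a,b]$.*

*Proof.* If $T$ were affine in each coordinate separately, it would be a polynomial. Being homogeneous of degree one, it would then be linear. So, by continuity, there are a rational vector $x$ and a coordinate vector $e_i$ for which $g(u)=T(x+ue_i)$ is not affine. The function $g$ is nondecreasing and $1$-Lipschitz.

Put $p=T(e_i)$. Then $|g(u)-pu|\le\|x\|$. A bounded semialgebraic function is eventually monotone in both directions, so $g(u)-pu$ has limits at $\pm\infty$. Hence

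$$G(u)=g(u+1)-g(u)\longrightarrow p\quad\text{as }|u|\to\infty.$$

If $G$ were identically $p$, then $g(u)-pu$ would be periodic and convergent, and so constant. Therefore $|G-p|$ attains a positive maximum. Its smallest maximizer $u_0$ is algebraic, as is $G(u_0)$.

The difference $G(u_0+u)-G(u_0)$ never changes sign. Call its absolute value $D(u)$. It is a difference of two numbers between $0$ and $u$, so $D(u)\le|u|$. Also $D(u)\to|G(u_0)-p|>0$ as $|u|\to\infty$. Fix a positive integer $U$ and a rational $d\in(0,1]$ such that $D(u)\ge d$ for $|u|\ge U$.

For $\rho>0$, each of the following is a single node:

$$b+\rho\,g\Big(\alpha+\frac{a-b}\rho\Big)=T\big(\rho x+\rho\alpha e_i+ae_i+b(\mathbf 1-e_i)\big),$$

$$a-\rho\,g\Big(\alpha'+\frac{a-b}\rho\Big)=T\big(-\rho x-\rho\alpha'e_i+be_i+a(\mathbf 1-e_i)\big).$$

Take $\{\alpha,\alpha'\}=\{u_0+1,u_0\}$ in either order. Add the matching constant $\mp\rho G(u_0)$ to one node, and average the two with Lemma 7.5. This produces either of the functions

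$$\frac{a+b}2\pm\frac\rho2D\Big(\frac{a-b}\rho\Big).$$

Use a binary tree to average these over $\rho_j=2^{-j}/U$ for $j=1,\dots,J$. Then average the result with $(a+b)/2$. We obtain $f_\pm$ with

$$\Phi(u)=\frac1{2J}\sum_{j=1}^J\rho_jD(u/\rho_j).$$

The first part of (4) follows from $0\le D(u)\le|u|$. If $2^{-J}\le|u|\le2$, some $j$ satisfies $|u|/4\le2^{-j}\le|u|$. That term alone gives $\Phi(u)\ge\beta|u|$ with $\beta=d/(8UJ)$. For smaller $|u|$, the second part of (4) follows from $\Phi\ge0$.

The constants in the nodes are bounded, and each level of averaging adds error $O(\eta)$. This proves the claims about $\eta$-solutions. □

**Lemma 7.7.** *There are gadgets of $O(J^3)$ nodes for $\max$ and for $\min$, and a number $K=2^{O(J^2)}$, such that in every $\eta$-solution:*

1. *The output is within $K\eta$ of $[a,b]$, and all nodes are within $O(1)+K\eta$ of $[a,b]$.*
2. *If $|a-b|+2K\eta\le2$, the output has error at most $O(J^32^{-J})+K\eta$.*

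*Proof.* Let $\ell=\lceil J/\beta\rceil=O(J^2)$. Connect gadgets from Lemma 7.6 in a path:

$$y_0=a,\qquad y_{2\ell}=b,\qquad y_j=f_+(y_{j-1},y_{j+1})\quad(0<j<2\ell).$$

The output is $y_\ell$. In an $\eta$-solution, these equations hold to within $\eta'=O(J\eta)$.

By (4), each $y_j$ is within $\eta'$ of a convex combination of its neighbors with weights in $[1/4,3/4]$. Consider the random walk with these weights. From any site it reaches an endpoint within $\ell$ steps with probability at least $4^{-\ell}$, so its expected duration is at most $\ell4^\ell$. Summing the errors along the walk shows that every $y_j$ is within $\ell4^\ell\eta'$ of $[a,b]$. Together with Lemma 7.6, this proves the first claim.

Under the hypothesis of the second claim, all the $y_j$ lie in an interval of length two. Suppose $a\ge b$. By (4),

$$y_j\ge\frac{1+\beta}2y_{j-1}+\frac{1-\beta}2y_{j+1}-2^{-J}-\eta'.$$

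Start the walk with these weights at $\ell$. It ends at $2\ell$ with probability at most $((1-\beta)/(1+\beta))^\ell\le e^{-J}$, and its expected duration is at most $\ell/\beta$. Thus

$$y_\ell\ge a-2e^{-J}-(\ell/\beta)(2^{-J}+\eta').$$

The first claim supplies the upper bound. The case $b\ge a$ is symmetric, and using $f_-$ gives the minimum. □

**Proof of Theorem 5.6.** Take a power of two $J=\Theta(N+L)$, with $J\ge N$, large enough that the term $O(J^32^{-J})$ in Lemma 7.7 is at most $2^{-L-N-2}$. Replace every non-sink vertex by the output of the corresponding gadget from Lemma 7.5 or 7.7. Enlarge $K$ to cover the errors in Lemma 7.5 as well.

Turn each node into a state whose samples are its $k$ arguments, with rewards rounded to rationals within $1-\gamma$. Only the two fixed algebraic numbers $u_0$ and $G(u_0)$ need to be approximated. Make the sinks absorbing, with rewards $0$ and $1-\gamma$, so that their values are exactly $0$ and $1$.

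Let $B=\|V_T\|$. Rounding and discounting change each argument by at most $\eta=(1-\gamma)(1+B)$, so $V_T$ is an $\eta$-solution of the original equations.

We first bound $B$. By the first part of Lemma 7.7, we can apply Lemma 7.3 to $V_T-1$ and to $-V_T$. This places all game vertices within $2^{N+1}K\eta$ of $[0,1]$. Including the other nodes, we get

$$1+B\le C_1+2^{N+2}K(1-\gamma)(1+B)$$

for a constant $C_1$. Choose $1-\gamma=2^{-C_2J^2}$, with $C_2$ a sufficiently large integer constant. Then $1+B\le2C_1$, and so $K\eta\le2^{-L-N-3}$.

The hypothesis of the second part of Lemma 7.7 now holds at every player vertex. Hence $V_T$ satisfies each equation of the game to within $2^{-L-N-1}$. Applying Lemma 7.3 to $\pm(V_T-\operatorname{val})$ gives error at most $2^{-L}$.

The data set has $O(NJ^3)$ states, and its numbers have $O(J^2)$ bits, so the construction takes polynomial time. □
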